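# The Adaptivity Gap and the Approximation Threshold of Two-Stage Robust Packing under Column-wise and Constraint-wise Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two-stage adjustable robust packing linear programs whose $m\times n$ second-stage matrix belongs to a column-wise and constraint-wise uncertainty set. Awasthi, Goyal and Lu proved that a static solution is an $O(\log n\cdot\log(m+n))$-approximation. They also gave lower bounds of order $\log n$ on the adaptivity gap and on the approximability.

We show that a static solution is within a factor $\frac12\ln^2 n+O(\ln n)$ of the optimum for any number of rows, and that the constant $\frac12$ is best possible. For every $\epsilon>0$, no polynomial time algorithm achieves the factor $(\frac12-\epsilon)\ln^2 n$ unless NP has randomized algorithms with running time $N^{O(\log\log N)}$. None achieves $(\ln n)^{2-\epsilon}$ unless NP = RP. We also determine the worst case adaptivity gap as a function of $m$, $n$ and a normalized coefficient ratio $\Gamma$. The characterization holds up to a constant factor for all parameter values, and up to a factor $1+o(1)$ when $\min(m,n)/\ln n\to\infty$.

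## 1 Introduction

Resources must often be committed before the requirements of future demands are known. Robust optimization describes the unknown data by an uncertainty set and evaluates a decision in its worst case (see Ben-Tal et al. [2]). In the adjustable model of Ben-Tal et al. [3], some decisions may wait until the data are revealed. This can improve the objective value, but it usually makes the problem intractable.

We study the two-stage packing problem $\Pi_{\mathsf{AR}}$ of Awasthi, Goyal and Lu [1]:

$$
z_{\mathsf{AR}}=\max_{x\ge0}\Big\{c^Tx+\min_{B\in\mathcal U}\ \max_{y\ge0}\{d^Ty\mid Ax+By\le h\}\Big\}. \tag{1.1}
$$

Here $c,d\ge0$, the matrix $A$ is arbitrary, and $\mathcal U\subseteq\mathbb R_+^{m\times n}$. In resource allocation, rows are resources, columns are future demands, and $B_{ij}$ is the amount of resource $i$ used by one unit of demand $j$. The static problem $\Pi_{\mathsf{Rob}}$ chooses $y$ in advance:

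$$
z_{\mathsf{Rob}}=\max_{x,y\ge0}\{c^Tx+d^Ty\mid Ax+By\le h\ \ \forall B\in\mathcal U\}. \tag{1.2}
$$

It is tractable whenever linear optimization over $\mathcal U$ is. The ratio $z_{\mathsf{AR}}/z_{\mathsf{Rob}}$ is the *adaptivity gap*.

Write $\mathbf e$ for the all-ones vector and $\mathbf e_i$ for the unit vectors. As in [1], the set $\mathcal U$ is *column-wise and constraint-wise*:

$$
\mathcal U=\{B\ge0\mid B\mathbf e_j\in C_j\ \ \forall j\in[n],\quad B^T\mathbf e_i\in R_i\ \ \forall i\in[m]\}. \tag{1.3}
$$

The sets $C_j\subseteq\mathbb R^m_+$ and $R_i\subseteq\mathbb R^n_+$ are nonempty, compact, convex and down-monotone. If the row constraints are redundant, $\mathcal U$ is *column-wise*.

Let $\hat B_{ij}=\max\{B_{ij}\mid B\in\mathcal U\}$. We assume that (1.1) is feasible and that $\hat B$ has no zero column. We may take $d>0$, since columns with $d_j=0$ can be deleted. We do not require $\mathcal U$ to be full-dimensional. Like the hard instances in [1], our examples are not.

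Static solutions are optimal when there are only row constraints [3, 4]. For column-wise sets, Soyster [16] showed that the static problem depends only on $\hat B$. For general convex sets, Bertsimas, Goyal and Lu [4] bound the gap by a measure of non-convexity, which can equal $m$. El Housni and Goyal [11] show that polynomially many static pieces do not help significantly in the worst case. Bertsimas et al. [5] give instance-dependent bounds for coupled uncertainty. El Housni et al. [10] obtain polylogarithmic guarantees for the different model of covering constraints with an uncertain right-hand side.

For the sets (1.3), the best bound known to us is that of [1]:

$$
z_{\mathsf{AR}}\le O\big(\log n\cdot\min(\log\Gamma_0,\log(m+n))\big)\cdot z_{\mathsf{Rob}}. \tag{1.4}
$$

Here $\Gamma_0$ is twice the ratio of the largest to the smallest nonzero entry of $\hat B$. The proof first rescales $d$ and the residual capacities to $\mathbf e$, and $\Gamma_0$ has to be measured after this step (see Remark 5.4). The same paper gives instances with gap $\Theta(\log n)$ and proves $\Omega(\log n)$ hardness of approximation. Both questions were therefore open between $\log n$ and $\log^2n$, even for $m=n$.

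### 1.1 Our Contributions

**Hardness of approximation.** We show that no polynomial time algorithm approximates $\Pi_{\mathsf{AR}}$ within $(\frac12-\epsilon)\ln^2n$ unless $\mathrm{NP}\subseteq\mathrm{RTIME}(N^{O(\log\log N)})$. Under the weaker assumption $\mathrm{NP}\ne\mathrm{RP}$, we exclude the factor $(\ln n)^{2-\epsilon}$ (Theorem 2.1). Both results hold for column-wise sets. They apply to estimating the optimal value and, when $A$ may have negative entries, to finding a good first-stage decision.

**Adaptivity gap: a bound independent of $m$.** Let $H_l$ be the $l$-th harmonic number, and put

$$
G_n=\sum_{l=1}^n\frac{H_l}{l}=\frac12\Big(H_n^2+\sum_{l=1}^n\frac1{l^2}\Big)\le\frac12(1+\ln n)^2+1. \tag{1.5}
$$

We prove that $z_{\mathsf{AR}}\le G_n\,z_{\mathsf{Rob}}$ for all sets (1.3) (Theorem 4.1). Under the first complexity assumption above, the static solution therefore has the best polynomial time guarantee as a function of $n$, including the leading constant.

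**Adaptivity gap: tight bounds in all parameters.** Define the *spread* of an instance as

$$
\max\Big\{\frac{\hat B_{ij}/d_j}{\hat B_{ij'}/d_{j'}}\ \Big|\ i\in[m],\ j,j'\in[n],\ \hat B_{ij'}>0\Big\}.
$$

The spread is unchanged by rescaling constraints or variables, and it is at most the value of $\Gamma_0$ in (1.4). For $m\ge\ln n$ and spread at most $\Gamma$, the worst case gap is

$$
\Theta(\lambda\ln n),\qquad\text{where}\quad \lambda=1+\ln\min\Big\{\Gamma,\ \frac{m}{\ln n},\ \frac{n}{\ln n}\Big\}.
$$

It equals $(1+o(1))(\lambda\ln n-\lambda^2/2)$ when $\min(m,n)/\ln n\to\infty$. For $m\le\ln n$ it is $\Theta(m)$ (Theorem 5.1). For example, with unrestricted spread the gap is $(\frac12+o(1))\ln^2n$ for $m\ge n$, and $(1+o(1))\ln n\ln\ln n$ for $m=\lceil\ln^2n\rceil$. These results use no complexity assumption.

**Techniques.** From [4] we take the dual description of the static value. From [1] we take the use of simplices inside the column sets and the connection with set cover. Our upper bounds adapt the greedy analyses of Chvátal [7] and Dobson [9]. Our lower bounds place random hitting set instances of many scales on the same rows, so that their costs add.

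The hardness proof combines these instances with a projection game, in the tradition of Feige [12]. It groups many questions into one, which is the idea of fortification due to Moshkovitz [14] (see also [6]). It then samples the groups at random, as in Zuckerman [18].

**Outline.** Section 2 proves the hardness results. Section 3 reduces the adaptivity gap to a covering problem. Section 4 proves the bound $G_n$, and Section 5 gives the tight bounds in $m$, $n$ and $\Gamma$. Section 6 treats the measure of non-convexity and uncertain objectives.

## 2 Hardness of Approximation

An algorithm *approximates the value* within $\gamma$ if it outputs a number in $[z_{\mathsf{AR}}/\gamma,\ z_{\mathsf{AR}}]$. It *approximates the first stage* within $\gamma$ if it outputs a feasible $x$ whose objective value in (1.1) is at least $z_{\mathsf{AR}}/\gamma$. An optimal static solution does both, with $\gamma$ equal to the adaptivity gap.

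**Theorem 2.1.** *Fix $\epsilon_0>0$. Consider $\Pi_{\mathsf{AR}}$ with column-wise polyhedral uncertainty sets and $m\le n^{O(1)}$.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{RTIME}(N^{O(\log\log N)})$, no polynomial time algorithm achieves the factor $(\frac12-\epsilon_0)\ln^2n$ for all large $n$.*
2. *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm achieves the factor $(\ln n)^{2-\epsilon_0}$ for all large $n$.*

*Both statements hold for approximating the value, even with $A=0$ and $c=0$. They also hold for approximating the first stage, with the entries of $A$ in $\{0,\pm1\}$.*

In our instances, column $j$ is specified by disjoint sets of rows $S_{j,a}$. Its uncertainty set is

$$
C_j=\Big\{b\ge0\ \Big|\ b\le\sum_a\theta_a\mathbf 1_{S_{j,a}}\text{ for some }\theta\ge0\text{ with }\sum_a\theta_a\le1\Big\}. \tag{2.1}
$$

Write $v(S)=\sum_{i\in S}v_i$. If $A=0$, $c=0$ and $h=\mathbf e$, dualizing the inner problem of (1.1) gives

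$$
z_{\mathsf{AR}}=\min\{\mathbf e^Tv\mid v\ge0,\ \ \max_a v(S_{j,a})\ge d_j\ \ \forall j\}. \tag{2.2}
$$

We use three Chernoff bounds for a sum $Z$ of independent Bernoulli variables and $0<\epsilon<1$:

- If $\mathbb EZ\ge\nu$, then $\Pr[Z<(1-\epsilon)\nu]\le e^{-\epsilon^2\nu/2}$.
- If $\mathbb EZ\le\nu$, then $\Pr[Z>\mathbb EZ+\epsilon\nu]\le e^{-\epsilon^2\nu/3}$.
- If $6\,\mathbb EZ\le\nu$, then $\Pr[Z\ge\nu]\le2^{-\nu}$.

### 2.1 Projection Games

A projection game $\mathcal G$ consists of a bipartite multigraph $(X,Y,E)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f$. A labeling of the vertices satisfies $f$ if $\pi_f$ maps the label of its left endpoint to the label of its right endpoint. The value $\mathrm{val}(\mathcal G)$ is the largest fraction of edges that a labeling satisfies.

The repeated game $\mathcal G^j$ has vertex sets $X^j$ and $Y^j$, edge set $E^j$ and alphabet $\Sigma^j$. Its maps act coordinatewise.

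**Theorem 2.2** (Moshkovitz and Raz [15], Dinur and Steurer [8])**.** *There is a positive integer $C$ with the following property. Let $N$ be large and $(\ln N)^{-1/C}\le\delta\le1/8$. A 3-CNF formula of size at most $N$ can be mapped, in time polynomial in $N$, to a projection game with $|E|\le N^C$ and $2\le|\Sigma|\le2^{\delta^{-C}}$. If the formula is satisfiable, then $\mathrm{val}(\mathcal G)=1$. Otherwise*

$$
\mathrm{val}(\mathcal G^j)\le\delta^j\quad\text{for all }j\ge1. \tag{2.3}
$$

Indeed, [15] gives perfect completeness and soundness $\zeta$, with size $N^{1+o(1)}\mathrm{poly}(1/\zeta)$ and alphabet size $\exp(\mathrm{poly}(1/\zeta))$. Corollary 1.3 of [8] states that $\mathrm{val}(\mathcal G)\le\zeta$ implies $\mathrm{val}(\mathcal G^j)\le(4\zeta)^{j/4}$. We take $\zeta=\delta^4/4$.

### 2.2 The Reduction

Fix a rational $\epsilon\in(0,1/10]$. The reduction receives $\mathcal G$, $\delta$ and positive integers $k,q,K,L$. Put

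$$
t=\lceil q/\delta\rceil,\qquad \ell=\lceil\ln K\rceil,\qquad M=|E|^k.
$$

We assume that $K$ is sufficiently large in terms of $\epsilon$, and that

$$
(4\delta)^k\le\ell^{-5},\qquad |\Sigma|^{kt}\le2^{\ell^2/2},\qquad \ell^{13}e^{\epsilon L}\le\min\{2^{kq},\,K/M\}. \tag{2.4}
$$

Let $r_i=\ell^7(1+\epsilon)^i$. We call $r_1,\dots,r_L$ the *scales*. By (2.4), $\epsilon L\le\ell$, and every scale $r$ satisfies

$$
\ell^7<r\le\ell^{-6}\min\{2^{kq},\,K/M\}. \tag{2.5}
$$

**Arrays.** A *random array* $\xi\in X^{k\times t}$ has independent entries, each distributed as the left endpoint of a uniform edge. To *probe* an array, choose $I\in[t]^k$ uniformly. Then, independently for each $s\in[k]$, choose a uniform edge $f_s$ at the vertex $\xi_{s,I_s}$. The probe returns the tuple $\eta\in Y^k$ of right endpoints and the map

$$
\psi:\Sigma^{k\times t}\to\Sigma^k,\qquad \psi(\sigma)=\big(\pi_{f_s}(\sigma_{s,I_s})\big)_{s\in[k]}.
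$$

**Rows.** Draw independent random arrays $\xi^1,\dots,\xi^K$. The instance has one row for each pair $(u,\sigma)\in[K]\times\Sigma^{k\times t}$.

**Columns.** With the arrays fixed, choose $u\in[K]$ uniformly and probe $\xi^u$. This defines a joint distribution of $(u,\eta,\psi)$. Call $\eta$ *frequent* if $\Pr[\eta]\ge\epsilon/(4M)$. The other tuples have total probability at most $\epsilon/4$. For a frequent $\eta$ and a scale $r$, (2.5) gives

$$
r\Pr[u\mid\eta]\le\frac{4rM}{\epsilon K}\le\epsilon\qquad\text{for all }u. \tag{2.6}
$$

A random column $j$ of *type* $(\eta,r)$ is generated as follows. Independently for each $u$, put $u$ into a set $W_j$ with probability $r\Pr[u\mid\eta]$. For each $u\in W_j$, independently draw $\psi_{j,u}$ from the distribution of $\psi$ given $(u,\eta)$. Define $C_j$ by (2.1), with

$$
S_{j,a}=\{(u,\sigma)\mid u\in W_j,\ \psi_{j,u}(\sigma)=a\}\quad(a\in\Sigma^k),\qquad d_j=r.
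$$

We generate $K$ independent columns for every frequent $\eta$ and every scale $r$. Finally, we set $A=0$, $c=0$ and $h=\mathbf e$.

The instance has $m=K|\Sigma|^{kt}$ rows, and $K\le n\le LMK\le K^3$. All probabilities are rational and can be computed by enumeration, so the construction takes time polynomial in $m$. We ignore the exponentially small error caused by sampling with fair coins.

**Proposition 2.3.** *Suppose that $\mathcal G$ has value $1$ or satisfies (2.3). With probability at least $1-K^{-2}$, the value $z_{\mathsf{AR}}$ is finite and the following hold.*

1. *If $\mathrm{val}(\mathcal G)=1$, then $z_{\mathsf{AR}}\le z_{\rm low}:=K/(1-\epsilon)$.*
2. *If (2.3) holds, then $z_{\mathsf{AR}}\ge z_{\rm high}:=(1-7\epsilon)K(\epsilon L)^2/2$.*

In the first case, all arrays in a column can contribute to the same set $S_{j,a}$. In the second case, their contributions rarely add up. We will show that a cheap solution must then put weight nearly $r$ on many individual arrays, at every scale $r$.

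### 2.3 Analysis of the Reduction

For $\alpha:Y^k\to\Sigma^k$ and an array $\xi$, define

$$
F_\alpha(\xi)=\max_{\sigma\in\Sigma^{k\times t}}\Pr[\psi(\sigma)=\alpha(\eta)],
$$

where the probability is over a probe of $\xi$. The next lemma is proved in Appendix A.

**Lemma 2.4.** *Assume (2.3). With probability at least $1-2^{-\ell^2/2}$, the arrays satisfy*

$$
|\{u\mid F_\alpha(\xi^u)>\ell^{-5}\}|\le\frac{K}{r\ell^3}\qquad\text{for every }\alpha\text{ and every scale }r. \tag{2.7}
$$

For a vector $v$ indexed by the rows, let $w_u(v)=\sum_\sigma v_{u,\sigma}$. For a scale $r$, put

$$
\kappa(r)=(1-\epsilon)^2\,\frac Kr\,\ln\frac r{\ell^7}.
$$

Call $v\ge0$ *$r$-sparse* if it has the following three properties:

- Its entries are integer multiples of $r/\ell^2$.
- It satisfies $\mathbf e^Tv\le2K\ell^2$.
- At most $\kappa(r)$ indices $u$ have $w_u(v)>(1-2\epsilon)r$.

**Lemma 2.5.** *Fix arrays satisfying (2.7) and an $r$-sparse vector $v$. There is a frequent $\eta$ such that a random column $j$ of type $(\eta,r)$ satisfies*

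$$
\Pr\Big[\max_av(S_{j,a})<(1-\epsilon)r\Big]\ge\frac{\ell^7}{2r}.
$$

*Proof.* Let $T=\{u\mid w_u(v)>(1-2\epsilon)r\}$. For each $\eta$ of positive probability, define

$$
p_\eta(a)=\mathbb E\Big[\mathbf 1\{u\notin T\}\sum_{\sigma:\psi(\sigma)=a}v_{u,\sigma}\ \Big|\ \eta\Big].
$$

Then $\mathbb E_\eta\sum_ap_\eta(a)\le \mathbf e^Tv/K\le2\ell^2$. Choose $\alpha(\eta)$ to maximize $p_\eta$. Since $w_u(v)\le r$ outside $T$, (2.7) gives

$$
\mathbb E_\eta\max_ap_\eta(a)\le\frac1K\sum_{u\notin T}w_u(v)F_\alpha(\xi^u)\le2\ell^2\cdot\ell^{-5}+\ell^{-3}=3\ell^{-3}.
$$

Also, $\mathbb E_\eta\Pr[u\in T\mid\eta]\le\kappa(r)/K$. Consider the conditions

$$
\Pr[u\in T\mid\eta]\le\frac{\kappa(r)}{(1-\epsilon)K},\qquad \sum_ap_\eta(a)\le\frac{8\ell^2}{\epsilon},\qquad \max_ap_\eta(a)\le\frac{12}{\epsilon\ell^3}.
$$

By Markov's inequality, they fail with probabilities at most $1-\epsilon$, $\epsilon/4$ and $\epsilon/4$, respectively. The infrequent tuples have probability at most $\epsilon/4$. Hence some frequent $\eta$ satisfies all three conditions, and we fix it.

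By (2.6) and the inequality $1-p\ge e^{-p/(1-\epsilon)}$ for $0\le p\le\epsilon$,

$$
\Pr[W_j\cap T=\emptyset]\ge\exp\Big(-\frac{r\kappa(r)}{(1-\epsilon)^2K}\Big)=\frac{\ell^7}{r}. \tag{2.8}
$$

For $u\notin T$, define

$$
Z_{u,a}=\frac1r\sum_{\sigma:(u,\sigma)\in S_{j,a}}v_{u,\sigma},\qquad Z_a=\sum_{u\notin T}Z_{u,a}.
$$

For fixed $a$, the variables $Z_{u,a}$ are independent and lie in $[0,1-2\epsilon]$. Moreover, $\mathbb EZ_a=p_\eta(a)$. If $Z_a\ge1-\epsilon$, then

$$
\sum_{u\ne u'}Z_{u,a}Z_{u',a}\ge Z_a\big(Z_a-(1-2\epsilon)\big)\ge\epsilon(1-\epsilon).
$$

The left side has expectation at most $p_\eta(a)^2$. Therefore

$$
\Pr\Big[\max_aZ_a\ge1-\epsilon\Big]\le\frac{\sum_ap_\eta(a)^2}{\epsilon(1-\epsilon)}\le\frac{96}{\epsilon^3(1-\epsilon)\ell}\le\frac12.
$$

The variables $Z_a$ are jointly independent of the event in (2.8). On that event, $v(S_{j,a})=rZ_a$ for all $a$. The lemma follows. ∎

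**Proof of Proposition 2.3.** We have $\mathbb E|W_j|=d_j\ge\ell^7$. Hence $|W_j|\ge(1-\epsilon)d_j$ for all $j$, except with probability $K^3e^{-\epsilon^2\ell^7/2}$. On this event (2.2) is feasible, so $z_{\mathsf{AR}}$ is finite.

Suppose that a labeling satisfies every edge. Let $\sigma^u$ list the labels of the entries of $\xi^u$. Set $v_{u,\sigma^u}=1/(1-\epsilon)$ for each $u$, and set all other entries to zero. For a column $j$ of type $(\eta,r)$, let $a$ list the labels of $\eta$. Then $(u,\sigma^u)\in S_{j,a}$ for every $u\in W_j$, so $v(S_{j,a})\ge r$. This proves part 1.

Now assume (2.3), and fix arrays satisfying (2.7). An $r$-sparse vector consists of at most $2K\ell^4/r$ units of size $r/\ell^2$. Since $\ln(m+1)\le\ell^2$, there are at most $\exp(2K\ell^6/r)$ such vectors.

Say that a vector *passes* scale $r$ if $\max_av(S_{j,a})\ge(1-\epsilon)r$ for all columns $j$ of that scale. There are $K$ independent columns of each type. By Lemma 2.5, a fixed $r$-sparse vector passes with probability at most $\exp(-K\ell^7/(2r))$. Thus, except with probability $Le^{-\ell^2}$, there is no scale $r$ that an $r$-sparse vector passes. Together with Lemma 2.4 and the first paragraph, the total failure probability is at most $K^{-2}$. Fix an outcome with no failure.

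Let $v$ be feasible for (2.2). Since $z_{\rm high}\le K\ell^2$, we may assume that $\mathbf e^Tv\le K\ell^2$. We claim that

$$
|\{u\mid w_u(v)\ge(1-3\epsilon)r\}|>\kappa(r)\qquad\text{for every scale }r. \tag{2.9}
$$

Round each entry of $v$ independently to an adjacent multiple of $r/\ell^2$, preserving its expectation. Call the result $v'$. We apply Markov's inequality to its total weight, and the Chernoff bounds in units of $r/\ell^2$:

- We have $\mathbf e^Tv'\le2K\ell^2$ with probability at least $1/2$.
- The vector $v'$ passes scale $r$, except with probability $K^3e^{-\epsilon^2\ell^2/2}$.
- Every $u$ with $w_u(v)<(1-3\epsilon)r$ has $w_u(v')\le(1-2\epsilon)r$, except with probability $Ke^{-\epsilon^2\ell^2/3}$.

Some $v'$ has all three properties. If (2.9) failed at scale $r$, this $v'$ would be $r$-sparse and would pass that scale. This contradiction proves (2.9).

We now add the contributions of the scales:

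$$
\begin{aligned}
\mathbf e^Tv&=\int_0^\infty|\{u\mid w_u(v)\ge\theta\}|\,d\theta\ \ge\ (1-3\epsilon)\sum_{i=1}^L(r_i-r_{i-1})\kappa(r_i)\\
&=(1-3\epsilon)(1-\epsilon)^2K\,\frac{\epsilon\ln(1+\epsilon)}{1+\epsilon}\sum_{i=1}^Li\ \ge\ (1-7\epsilon)K\frac{(\epsilon L)^2}{2}.
\end{aligned}
$$

This proves part 2. ∎

**Proof of Theorem 2.1.** Apply the reduction to the game of Theorem 2.2. Put

$$
\Delta=\frac{z_{\rm high}}{z_{\rm low}}=(1-\epsilon)(1-7\epsilon)\frac{(\epsilon L)^2}{2}\le\ell^2,\qquad \bar n=\frac{2\Delta}{\epsilon}\,LMK.
$$

For part 1, take $\epsilon$ small and choose

$$
\delta=\tfrac18,\quad k=\lceil6\log_2\ln N\rceil,\quad K=N^{\lceil C/\epsilon\rceil k},\quad q=\Big\lceil\frac{\log_2K}{k}\Big\rceil,\quad L=\Big\lfloor\frac{(1-2\epsilon)\ell}{\epsilon}\Big\rfloor.
$$

Then $\ell=\Theta(\ln N\ln\ln N)$, and $(4\delta)^k\le(\ln N)^{-6}\le\ell^{-5}$ for large $N$. The alphabet has constant size, $kt=O(\ell)$, $2^{kq}\ge K$ and $M\le K^\epsilon$. Hence (2.4) holds, and $m=K^{O(1)}=N^{O(\log\log N)}$. Moreover, $\bar n\le K^{1+2\epsilon}$, so

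$$
\Delta\ge\big(\tfrac12-O(\epsilon)\big)\ln^2\bar n.
$$

For part 2, take $\epsilon=1/10$ and a small constant $0<\beta<1/(C+1)$. Choose

$$
\delta=\frac1{\lceil(\ln N)^\beta\rceil},\quad k=\lceil6/\beta\rceil,\quad K=N^{2Ck},\quad q=L=\big\lceil(\ln N)^{1-(C+1)\beta}\big\rceil.
$$

Now $\ell=\Theta(\ln N)$ and $(4\delta)^k=O((\ln N)^{-6})$. Also, $kt\log_2|\Sigma|=O(q\delta^{-C-1})=O(\ln N)$. For large $N$ we have $\ell^{13}e^{\epsilon L}\le2^q\le N\le K/M$. Hence (2.4) holds, and $m=N^{O(1)}$. Since $\bar n\le K^2$,

$$
\Delta=\Omega\big((\ln\bar n)^{2-2(C+1)\beta}\big).
$$

Choose $\epsilon$ in part 1, or $\beta$ in part 2, sufficiently small in terms of $\epsilon_0$. The factor in the theorem is then at most $(1-\epsilon)\Delta$ for all instances with at most $\bar n$ columns.

By Proposition 2.3, approximating the value within this factor decides satisfiability with bounded error, in the stated time. Self-reducibility makes the error one-sided. Appendix B derives the same consequence from an algorithm that approximates the first stage. ∎

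## 3 The One-stage Problem as a Covering Problem

We return to general sets of the form (1.3). For residual capacities $g\ge0$, define

$$
\begin{aligned}
Q_{\mathsf{AR}}(g)&=\inf\{g^Tv\mid B^Tv\ge d,\ B\in\mathcal U,\ v\ge0\},\\
Q_{\mathsf{Rob}}(g)&=\max\{d^Ty\mid y\ge0,\ By\le g\ \ \forall B\in\mathcal U\}.
\end{aligned}
$$

By LP duality, a feasible $x$ has value $c^Tx+Q_{\mathsf{AR}}(h-Ax)$ in (1.1). Its best value in (1.2) is $c^Tx+Q_{\mathsf{Rob}}(h-Ax)$. Since $c^Tx\ge0$, a bound $Q_{\mathsf{AR}}\le\gamma Q_{\mathsf{Rob}}$ with $\gamma\ge1$ implies $z_{\mathsf{AR}}\le\gamma z_{\mathsf{Rob}}$.

It suffices to prove such a bound for $g>0$. Indeed, $Q_{\mathsf{AR}}(g)\le Q_{\mathsf{AR}}(g+\tau\mathbf e)$ for $\tau>0$. The static feasible regions are compact and nested, so $Q_{\mathsf{Rob}}(g+\tau\mathbf e)\to Q_{\mathsf{Rob}}(g)$ as $\tau\downarrow0$.

Fix $g>0$ and put $z=Q_{\mathsf{Rob}}(g)\in(0,\infty)$. The following dual description comes from [4], and we include a proof.

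**Lemma 3.1.** *There are $\bar v\ge0$ and a matrix $0\le\tilde B\le\hat B$, whose $i$-th row lies in $R_i$ for every $i$, such that $\tilde B^T\bar v=d$ and $g^T\bar v=z$.*

*Proof.* Let $\tilde R_i=\{B^T\mathbf e_i\mid B\in\mathcal U\}$ and $\mathcal K=\mathrm{conv}\big(\bigcup_i\tilde R_i/g_i\big)$. The set $\mathcal K$ is compact, convex and down-monotone.

Suppose that $d/z\notin\mathcal K$. Separation gives a vector $y$ with $b^Ty\le1$ for all $b\in\mathcal K$ and $d^Ty>z$. By down-monotonicity, the positive part of $y$ has the same properties. It is a feasible static solution of value greater than $z$, a contradiction.

Thus $d/z=\sum_i\omega_i\tilde b_i/g_i$, where $\tilde b_i\in\tilde R_i$ and $\omega$ is a probability vector. Let $\tilde B$ have rows $\tilde b_i$, and put $\bar v_i=z\omega_i/g_i$. ∎

Discard the rows with $\bar v_i=0$, and define

$$
\omega_i=\frac{g_i\bar v_i}{z},\qquad a_{ij}=\frac{\bar v_i\tilde B_{ij}}{d_j},\qquad \hat a_{ij}=\frac{\bar v_i\hat B_{ij}}{d_j}.
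$$

Then $\omega_i>0$, $\sum_i\omega_i=1$, $a_{ij}\le\hat a_{ij}$, and $\sum_ia_{ij}=1$ for every $j$.

The *cost* of a vector $s\ge0$ is $\omega^Ts$. We say that $s$ *covers* column $j$ if there are numbers $b_{ij}$ with

$$
0\le b_{ij}\le a_{ij},\qquad \sum_{i:\hat a_{ij}>0}\frac{b_{ij}}{\hat a_{ij}}\le1,\qquad \sum_is_ib_{ij}\ge1. \tag{3.1}
$$

In particular, $s$ covers $j$ if $s_ia_{ij}\ge1$ for some $i$. A sum of nonnegative vectors covers every column covered by one of its terms.

**Lemma 3.2.** *If $s$ covers all columns, then $Q_{\mathsf{AR}}(g)\le(\omega^Ts)\,Q_{\mathsf{Rob}}(g)$.*

*Proof.* Put $B_{ij}=b_{ij}d_j/\bar v_i$ and $v_i=s_i\bar v_i$, with zeros on the discarded rows. Since $B\le\tilde B$, the row constraints hold. By (3.1), column $j$ of $B$ is a convex combination of $0$ and the points $\hat B_{ij}\mathbf e_i$, all of which lie in $C_j$. Hence $B\in\mathcal U$. Finally, $B^Tv\ge d$ and $g^Tv=z\,\omega^Ts$. ∎

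## 4 $\frac12\ln^2n+O(\ln n)$ Bound on the Adaptivity Gap

**Theorem 4.1.** *If $\mathcal U$ is column-wise and constraint-wise, then*

$$
z_{\mathsf{AR}}\le\min\{m,G_n\}\cdot z_{\mathsf{Rob}}.
$$

The proof covers the columns greedily. The price per column depends only on how many columns remain.

**Lemma 4.2.** *Any set $J$ of $k$ columns can be covered at cost at most $G_k$.*

*Proof.* We use induction on $k$, with $G_0=0$. Since $\sum_i\sum_{j\in J}a_{ij}=k$, some row $i$ has $\sum_{j\in J}a_{ij}\ge k\omega_i$. Order these entries as $a_{(1)}\ge\dots\ge a_{(k)}$. Their sum is at most $H_k\max_p p\,a_{(p)}$. Hence some $p$ satisfies $p\,a_{(p)}\ge k\omega_i/H_k$.

The vector $\mathbf e_i/a_{(p)}$ covers the first $p$ columns. Since $H_l/l$ decreases with $l$, its cost is

$$
\frac{\omega_i}{a_{(p)}}\le p\,\frac{H_k}{k}\le\sum_{l=k-p+1}^k\frac{H_l}{l}=G_k-G_{k-p}.
$$

Apply the induction hypothesis to the other $k-p$ columns. ∎

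**Proof of Theorem 4.1.** Lemma 4.2 covers all columns at cost at most $G_n$. Every column has an entry $a_{ij}\ge1/m$, so $m\mathbf e$ covers all columns at cost $m$. Now apply Lemma 3.2. ∎

## 5 Tight Bounds in Terms of $m$, $n$ and $\Gamma$

Let $n\ge3$ and $\Gamma\in[1,\infty]$. Consider all instances with uncertainty set (1.3), at most $m$ rows, at most $n$ second-stage columns, and spread at most $\Gamma$. Let $\rho(m,n,\Gamma)$ be the least $\rho$ such that $z_{\mathsf{AR}}\le\rho\,z_{\mathsf{Rob}}$ for all of them. For $m\ge\ln n$, put

$$
\mu=\min\{m,n\},\qquad D=\min\Big\{\Gamma,\frac{\mu}{\ln n}\Big\},\qquad \lambda=1+\ln D,\qquad \Phi=\lambda\ln n-\frac{\lambda^2}{2}.
$$

**Theorem 5.1.** *The following hold, with absolute implied constants.*

1. *If $m\le\ln n$, then $\rho(m,n,\Gamma)=\Theta(m)$.*
2. *If $m\ge\ln n$, then $\rho(m,n,\Gamma)=\Theta(\lambda\ln n)$.*
3. *As $\mu/\ln n\to\infty$, we have $\rho(m,n,\Gamma)=(1+o(1))\,\Phi$, uniformly in $\Gamma$.*

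*The lower bounds hold even for column-wise sets in which every column set is a simplex.*

Note that $1\le D\le n$. For $n\ge16$ we have $\lambda\le\ln n$, and hence

$$
\Phi\ge\tfrac12\lambda\ln n. \tag{5.1}
$$

### 5.1 Covering Most of the Columns

Row constraints can make $a_{ij}$ much smaller than $\hat a_{ij}$. The spread controls only the ratios of the numbers $\hat a_{ij}$. We therefore let a greedy step cover a column partially.

**Lemma 5.2.** *Let $0<\epsilon<1$ and $P\ge1$, and let $J$ be a set of columns. Suppose that numbers $0\le a'_{ij}\le a_{ij}$ satisfy $\sum_ia'_{ij}\ge1-\epsilon$ for every $j\in J$. For each $a'_{ij}>0$, let $\theta_{ij}\in[a'_{ij},\hat a_{ij}]$. Suppose that within each row, the numbers $\theta_{ij}$ differ by a factor of at most $P$. Then, for every real $k\in[1,n]$, all but at most $k$ columns of $J$ can be covered at cost at most*

$$
(1-\epsilon)^{-2}(1+\ln P)\Big(1+\ln\frac n{\epsilon k}\Big).
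$$

*Proof.* Throughout, we consider only pairs with $j\in J$ and $a'_{ij}>0$. Put $q_{ij}=a'_{ij}/\theta_{ij}\in(0,1]$. Start with $s=0$ and weights $w_j=1$ for $j\in J$. Repeat the following step while $W=\sum_jw_j$ exceeds $\epsilon k$.

Choose a row $i$ with $\sum_jw_ja'_{ij}\ge(1-\epsilon)\omega_iW$; one exists by averaging. Define

$$
\phi(\theta)=\sum_{j:\theta_{ij}\ge\theta}w_jq_{ij}.
$$

The function $\theta\phi(\theta)$ attains its maximum at one of the numbers $\theta_{ij}$, which we call $\theta^*$. The function $\phi$ is constant up to the smallest $\theta_{ij}$ and vanishes beyond the largest. Therefore

$$
(1-\epsilon)\omega_iW\le\sum_jw_ja'_{ij}=\int_0^\infty\phi(\theta)\,d\theta\le(1+\ln P)\,\theta^*\phi(\theta^*). \tag{5.2}
$$

Increase $s_i$ by $1/\theta^*$. For every $j$ with $\theta_{ij}\ge\theta^*$, multiply $w_j$ by $1-q_{ij}$.

This step decreases $W$ by $\phi(\theta^*)$. By (5.2), its cost is

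$$
\frac{\omega_i}{\theta^*}\le\frac{1+\ln P}{1-\epsilon}\cdot\frac{\phi(\theta^*)}{W}.
$$

The left side takes only finitely many positive values. The relative decreases of $W$ are thus bounded away from zero, and the process terminates. The last relative decrease is at most $1$, and the earlier ones sum to at most $\ln(n/(\epsilon k))$. Hence $s/(1-\epsilon)$ has at most the stated cost.

At termination, at most $k$ columns have $w_j>\epsilon$. Fix any other column $j\in J$. Let $\nu_i$ be the number of steps in row $i$ that updated $w_j$. Then $s_i\theta_{ij}\ge\nu_i$, and

$$
\sum_i\nu_iq_{ij}\ge1-\prod_i(1-q_{ij})^{\nu_i}=1-w_j\ge1-\epsilon.
$$

Let $\bar q=\max\{1,\sum_{i:\nu_i\ge1}q_{ij}\}$. Set $b_{ij}=a'_{ij}/\bar q$ if $\nu_i\ge1$, and $b_{ij}=0$ otherwise. The first two conditions of (3.1) hold because $a'_{ij}\le a_{ij}$ and $\theta_{ij}\le\hat a_{ij}$. Moreover,

$$
\sum_is_ib_{ij}\ge\frac1{\bar q}\sum_i\nu_iq_{ij}.
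$$

The right side is at least $1-\epsilon$ if $\bar q=1$, and at least $1$ if $\bar q>1$. Thus $s/(1-\epsilon)$ covers $j$. ∎

### 5.2 Worst Case Instances

Given nonempty sets of rows $W_j$, take $A=0$, $c=0$, $h=\mathbf e$ and

$$
C_j=\mathrm{conv}\big(\{0\}\cup\{\mathbf e_i\mid i\in W_j\}\big).
$$

This is (2.1) with singleton sets. Hence

$$
\begin{aligned}
z_{\mathsf{AR}}&=\min\{\mathbf e^Tv\mid v\ge0,\ \max_{i\in W_j}v_i\ge d_j\ \ \forall j\},\\
z_{\mathsf{Rob}}&=\max\Big\{d^Ty\ \Big|\ y\ge0,\ \sum_{j:i\in W_j}y_j\le1\ \ \forall i\Big\}.
\end{aligned}\tag{5.3}
$$

**Lemma 5.3.** *Fix $\epsilon\in(0,1/10]$. If $\mu/\ln n$ is sufficiently large in terms of $\epsilon$, there is an instance (5.3) with $\mu$ rows, at most $n$ columns, spread at most $\Gamma$, and adaptivity gap at least $(1-6\epsilon)\Phi$.*

*Proof.* Put

$$
D'=\min\Big\{\Gamma,\frac{\epsilon^3\mu}{4\ln n}\Big\}\ge1,\qquad L=\Big\lfloor\frac{\ln D'}{\epsilon}\Big\rfloor,\qquad p_l=\epsilon e^{-\epsilon l}\quad(0\le l\le L).
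$$

For each level $l$, create $n'=\lfloor n/(L+1)\rfloor$ columns with $d_j=p_l\mu$. Put each row into $W_j$ independently with probability $p_l$. Since $\hat B$ is a 0-1 matrix, the spread is at most $e^{\epsilon L}\le\Gamma$.

Every $d_j$ is at least $4\epsilon^{-2}\ln n$. Thus, with probability at least $1-1/n$, all columns have $|W_j|\ge(1-\epsilon)d_j$. Adding the static constraints gives $\sum_j|W_j|y_j\le\mu$, and so

$$
z_{\mathsf{Rob}}\le\mu/(1-\epsilon). \tag{5.4}
$$

Next, define

$$
\Lambda_l=\max\{0,\ (1-\epsilon)\ln n-\epsilon l\},\qquad \kappa_l=(1-\epsilon)\Lambda_l/p_l.
$$

Suppose that $\Lambda_l>0$. A set $W_j$ of level $l$ misses a fixed set of at most $\kappa_l$ rows with probability at least

$$
(1-p_l)^{\kappa_l}\ge e^{-\Lambda_l}=\epsilon n^{\epsilon-1}/p_l.
$$

There are at most $(\mu+1)^{\kappa_l}\le\exp(2\ln^2n/p_l)$ such sets of rows. The probability that one of them meets every set of level $l$ is at most

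$$
\exp\Big(\frac{2\ln^2n-\epsilon n'n^{\epsilon-1}}{p_l}\Big)\le n^{-2}.
$$

Here we used that $n$ is large and $L\le\epsilon^{-1}\ln n$. We can therefore fix an outcome in which (5.4) holds and, for every $l$, meeting all sets of level $l$ requires at least $\kappa_l$ rows.

Any feasible $v$ in (5.3) then has at least $\kappa_l$ entries of size at least $p_l\mu$. Put $\lambda'=1+\epsilon L$. Summing over the levels gives

$$
\begin{aligned}
\mathbf e^Tv&\ge\sum_{l<L}(p_l-p_{l+1})\mu\kappa_l+p_L\mu\kappa_L\\
&\ge(1-\epsilon)^2\mu\Big(\epsilon\sum_{l<L}\Lambda_l+\Lambda_L\Big)\\
&\ge(1-\epsilon)^2\mu\int_0^{\lambda'}\big((1-\epsilon)\ln n-\theta\big)\,d\theta.
\end{aligned}
$$

We have $(1-\epsilon)\lambda\le\lambda'\le\lambda$. The upper bound follows from $D'\le D$. For the lower bound, if $D'=\Gamma$, then $D=\Gamma$ and $\lambda'\ge\lambda-\epsilon$. Otherwise $\lambda'\ge\lambda-\ln(4/\epsilon^3)-\epsilon$, and $\lambda$ is large because $D\ge\epsilon^3\mu/(4\ln n)$.

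By (5.1), the integral satisfies

$$
\lambda'(\ln n-\lambda'/2)-\epsilon\lambda'\ln n\ge(1-\epsilon)\Phi-2\epsilon\Phi.
$$

Together with (5.4), this gives a gap of at least $(1-\epsilon)^3(1-3\epsilon)\Phi\ge(1-6\epsilon)\Phi$. ∎

**Proof of Theorem 5.1.** We begin with the upper bounds. Part 1 follows from Theorem 4.1. Let $m\ge\ln n$ and $0<\epsilon<1$. There are three cases.

*Case $D=\Gamma$.* Apply Lemma 5.2 to all columns, with $a'_{ij}=a_{ij}$, $\theta_{ij}=\hat a_{ij}$ and $P=k=D$. By Lemma 4.2 and (1.5), the remaining columns can be covered at cost at most $\lambda^2/2+1$. Lemma 3.2 gives

$$
\rho\le(1-\epsilon)^{-2}\lambda\Big(\ln n-\lambda+2+\ln\frac1\epsilon\Big)+\frac{\lambda^2}{2}+1\le(1-\epsilon)^{-2}\Phi+O_\epsilon(\lambda).
$$

*Case $D=m/\ln n$.* The vector $(\ln n)\mathbf e$ costs $\ln n$ and covers every column with an entry $a_{ij}\ge1/\ln n$. Let $J$ consist of the other columns. Obtain $a'$ from $a$ by setting the entries below $\epsilon/m$ to zero, and put $\theta_{ij}=a'_{ij}$. Lemma 5.2 applies with $P=D/\epsilon$ and $k=D$. Covering the remaining columns by Lemma 4.2 gives

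$$
\begin{aligned}
\rho&\le\ln n+(1-\epsilon)^{-2}\Big(\lambda+\ln\frac1\epsilon\Big)\Big(\ln n-\lambda+2+\ln\frac1\epsilon\Big)+\frac{\lambda^2}{2}+1\\
&\le(1-\epsilon)^{-2}\Phi+O_\epsilon(\ln n).
\end{aligned}
$$

*Case $D=n/\ln n$.* Here $\Phi=\frac12\ln^2n-\frac12(\ln\ln n-1)^2$. Theorem 4.1 gives $\rho\le\Phi+O(\ln n)$.

Taking $\epsilon=1/2$ proves the upper bound in part 2. If $\mu/\ln n\to\infty$, then $n\to\infty$, and in the last two cases also $\lambda\to\infty$. By (5.1), each error term is then $o(\Phi)$, uniformly in $\Gamma$. Since $\epsilon$ is arbitrary, these bounds and Lemma 5.3 prove part 3.

For the remaining lower bounds, let $p=\min\{m,\lfloor\log_2n\rfloor\}$. In (5.3), take $d=\mathbf e$ and let $W_j$ range over all subsets of $[p]$ of size $\lceil p/2\rceil$. This instance has spread $1$, $z_{\mathsf{Rob}}\le2$ and $z_{\mathsf{AR}}\ge p/2$. Hence $\rho\ge p/4$.

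This proves part 1. It also proves part 2 when $\mu/\ln n$ is bounded by a constant, since $\lambda=O(1)$ there. For larger $\mu/\ln n$, part 2 follows from Lemma 5.3 and (5.1). ∎

**Remark 5.4.** For $m=n$ and $\Gamma=\infty$, Lemma 5.3 gives a gap of $(\frac12-o(1))\ln^2n$, although every nonzero entry of $\hat B$ equals $1$. Thus (1.4) would fail if $\Gamma_0$ were computed from the nonzero entries of $\hat B$ before the objective is normalized. This is why the spread involves $d$.

## 6 Measure of Non-convexity and Objective Uncertainty

The two extensions considered in [1] also hold with the new bounds. For $h>0$, let

$$
T(\mathcal U,h)=\{B^Tv\mid B\in\mathcal U,\ v\ge0,\ h^Tv=1\}.
$$

Its *measure of non-convexity* [4] is the least $\gamma$ such that $\mathrm{conv}\,T(\mathcal U,h)\subseteq\gamma\,T(\mathcal U,h)$.

**Corollary 6.1.** *Let $\mathcal U$ be as in (1.3), and put $\rho=\rho(m,n,\infty)\le\min\{m,G_n\}$.*

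1. *For every $h>0$, the measure of non-convexity of $T(\mathcal U,h)$ is at most $\rho$.*
2. *Suppose that $(B,d)$ ranges over $\mathcal U\times\mathcal U^d$, where $\mathcal U^d\subseteq\mathbb R^n_+$ is compact and convex. Then the adaptivity gap is still at most $\rho$.*

*Proof.* For part 1, take $d\in\mathrm{conv}\,T(\mathcal U,h)$ as the objective. Every static solution for the capacities $h$ has $d^Ty\le1$. Hence $Q_{\mathsf{AR}}(h)\le\rho$. By compactness, there are $B\in\mathcal U$ and $v\ge0$ with $B^Tv\ge d$ and $h^Tv\le\rho$. Down-monotonicity gives $d\in\rho\,T(\mathcal U,h)$.

For part 2, fix a feasible $x$ and put $g=h-Ax$. The static feasible region for $y$ is compact and convex. By the minimax theorem, some $d^*\in\mathcal U^d$ satisfies

$$
\max_y\min_{d\in\mathcal U^d}d^Ty=\max_y\,(d^*)^Ty.
$$

Restricting the adversary to $d^*$ can only increase the adjustable value. With this objective, $Q_{\mathsf{AR}}(g)\le\rho\,Q_{\mathsf{Rob}}(g)$. Add $c^Tx\ge0$ and maximize over $x$. ∎

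## 7 Conclusion

For column-wise and constraint-wise uncertainty, the worst case adaptivity gap with $n$ columns is $(\frac12+o(1))\ln^2n$. Unless $\mathrm{NP}\subseteq\mathrm{RTIME}(N^{O(\log\log N)})$, this is also the threshold for polynomial time approximation. Theorem 5.1 describes how the gap decreases when the number of rows or the spread is limited.

Our reductions are randomized, and the one that attains the constant $\frac12$ takes slightly superpolynomial time. It remains open whether the same threshold follows from $\mathrm P\ne\mathrm{NP}$.

## A Proof of Lemma 2.4

We bound a high moment by tracking repeated indices, as is done for subgraph counts in [13].

Fix $\alpha$. For $\zeta\in X^k$, choose independent uniform edges $f_s$ at the vertices $\zeta_s$, and let $\eta$ list their right endpoints. Define

$$
\chi(\zeta)=\max_{\tau\in\Sigma^k}\Pr\big[\pi_{f_s}(\tau_s)=\alpha(\eta)_s\ \ \forall s\in[k]\big].
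$$

Fix a maximizer $\tau(\zeta)$ for each $\zeta$. Writing $\xi_I=(\xi_{s,I_s})_{s\in[k]}$, we have $F_\alpha(\xi)\le\mathbb E_I\,\chi(\xi_I)$.

Let $J\subseteq[k]$. Fix the coordinates of $\zeta$ outside $J$, and let those in $J$ be left endpoints of independent uniform edges. Then

$$
\mathbb E\,\chi(\zeta)\le\delta^{|J|}. \tag{A.1}
$$

This is trivial for $J=\emptyset$. Otherwise, condition also on the edges $f_s$ with $s\notin J$. The maps $\zeta_J\mapsto\tau(\zeta)_J$ and $\eta_J\mapsto\alpha(\eta)_J$ now form a labeling of $\mathcal G^{|J|}$. The edges indexed by $J$ are independent and uniform, so (2.3) gives (A.1).

Let $I^1,\dots,I^q$ be independent uniform elements of $[t]^k$. Put

$$
J_l=\{s\in[k]\mid I^l_s\notin\{I^1_s,\dots,I^{l-1}_s\}\}.
$$

Fix these indices and consider the product $\prod_l\chi(\xi_{I^l})$. For $s\in J_l$, the array entry in position $(s,I^l_s)$ appears in no earlier factor. We can therefore apply (A.1) to the factors one at a time, starting with the last:

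$$
\mathbb E_\xi\prod_{l=1}^q\chi(\xi_{I^l})\le\prod_{l=1}^q\delta^{|J_l|}.
$$

Given $I^1,\dots,I^{l-1}$, the events $s\notin J_l$ are independent, and each has probability at most $q/t\le\delta$. The conditional expectation of $\delta^{|J_l|}$ is thus at most $(2\delta)^k$. Hence $\mathbb E\,F_\alpha(\xi)^q\le(2\delta)^{kq}$. By (2.4) and Markov's inequality,

$$
\Pr[F_\alpha(\xi)>\ell^{-5}]\le\Pr[F_\alpha(\xi)>(4\delta)^k]\le2^{-kq}.
$$

Put $\nu=6K2^{-kq}+M\ell^2$. By the third Chernoff bound, the probability that at least $\nu$ arrays have $F_\alpha(\xi^u)>\ell^{-5}$ is at most $2^{-M\ell^2}$. There are at most $|\Sigma|^{kM}\le2^{M\ell^2/2}$ maps $\alpha$. Thus, except with probability $2^{-\ell^2/2}$, every $\alpha$ has fewer than $\nu$ such arrays.

Finally, (2.5) gives $r\nu/K\le6\ell^{-6}+\ell^{-4}\le\ell^{-3}$ for every scale $r$. This proves (2.7). ∎

## B Hardness of Finding a First-stage Decision

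We keep the parameters from the proof of Theorem 2.1. Suppose that a polynomial time algorithm approximates the first stage within $(1-\epsilon)\Delta$ on instances with between $K$ and $\bar n$ columns.

Valiant and Vazirani [17] give a randomized polynomial time transformation of formulas that preserves unsatisfiability. With inverse polynomial probability, it maps a satisfiable formula to one with exactly one satisfying assignment. It therefore suffices to find, with high probability, the satisfying assignment of a uniquely satisfiable formula $\varphi$.

We maintain a list of at most $\Delta/\epsilon$ distinct binary strings of equal length. One of them is a prefix of the satisfying assignment. Initially the list contains only the empty string.

In each round, extend every string by both possible bits. This gives strings $p_1,\dots,p_J$ with $J\le2\Delta/\epsilon$. Let $\varphi_l$ be a 3-CNF formula that is satisfiable exactly when $\varphi$ has a satisfying assignment that does not begin with $p_l$. Exactly one of these formulas, say $\varphi_{l^*}$, is unsatisfiable, and $p_{l^*}$ is the correct prefix.

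Let $N$ be a common bound, polynomial in the size of $\varphi$, on the sizes of all these formulas and on the number of rounds. Apply the reduction of Section 2 to each $\varphi_l$, with the same $k,q,K,L$. By Proposition 2.3, except with probability $JK^{-2}$, the resulting values $z_l$ are finite and satisfy

$$
z_{l^*}\ge\Delta z_{\rm low},\qquad z_l\le z_{\rm low}\quad(l\ne l^*).
$$

Combine these instances into one, with first-stage variables $x_1,\dots,x_J\ge0$, with $c=0$, and with the constraints

$$
\sum_lx_l\le1,\qquad -x_l\mathbf e+B^ly^l\le0\quad(l\in[J]).
$$

Here $B^l$ ranges over the uncertainty set of the $l$-th instance, and the objective is the sum of the $J$ objectives. The combined uncertainty set is column-wise, and the number of columns lies between $K$ and $\bar n$.

By homogeneity, a feasible $x$ has value $\sum_lx_lz_l$. The optimum is therefore at least $z_{l^*}$, and the output of the algorithm satisfies

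$$
x_{l^*}z_{l^*}+z_{\rm low}\ge\frac{z_{l^*}}{(1-\epsilon)\Delta}.
$$

It follows that

$$
x_{l^*}\ge\frac1{(1-\epsilon)\Delta}-\frac1\Delta\ge\frac\epsilon\Delta.
$$

Keep the strings with $x_l\ge\epsilon/\Delta$. There are at most $\Delta/\epsilon$ of them, and the correct prefix is among them.

After at most $N$ rounds, the list consists of complete assignments, which we test directly. Since $K\ge N$ and $\Delta\le\ell^2$, the total failure probability is at most $2N\Delta/(\epsilon K^2)=o(1)$. The procedure never accepts an unsatisfiable formula. Its running time is $N^{O(\log\log N)}$ in part 1 and $N^{O(1)}$ in part 2. This completes the proof of Theorem 2.1. ∎

Negative entries in $A$ are necessary for this statement. If $A\ge0$, let $x^0$ maximize $c^Tx$ subject to $Ax\le h$ and $x\ge0$. Then $z_{\mathsf{AR}}\le c^Tx^0+Q_{\mathsf{AR}}(h)$. The decision $x^0/2$ leaves capacity at least $h/2$, so it approximates the first stage within a factor of $2$.
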